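\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{\mathsf{KL}}}
\newcommand{\TV}{\operatorname{\mathsf{TV}}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\Cov}{\operatorname{\mathsf{Cov}}}
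\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\sus}{\mathsf{sus}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\ud}{\mathrm{d}}

\title{Susceptibility and the log-likelihood ratio:\\ No detection gap without a phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistical physics predicts that an inference problem can be computationally hard only if it has a phase transition. We prove a general form of this prediction for detection. Let $\cP$ be an arbitrary distribution on $N$ discrete coordinates, to be tested against a product distribution, and reveal the coordinates in random order. Suppose that the susceptibility of $\cP$, essentially the top eigenvalue of its conditional correlation matrix, stays below $\eta$ with high probability. We show that, when any constant fraction of the data is withheld, two statements hold at degree $D=(\eta\log N)^{O(1)}$. First, thresholding a polynomial of degree $D$ attains the optimal testing error. Second, if the degree-$D$ likelihood ratio has bounded norm, then it approximates the true likelihood ratio in $L^1$, so the low-degree lower bound holds against all tests. Hence every noise-robust statistical-to-computational gap at polynomial degree forces a polynomially large susceptibility. No symmetry or planted structure is assumed. The results cover planted matchings at every bounded activity in arbitrary inhomogeneous random graphs. The proofs replace convergence of the cluster expansion by a unique continuation estimate, from which we deduce that the log-likelihood ratio cannot jump.
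\end{abstract}

\tableofcontents

\section{Introduction}

In some planted models, such as planted matchings, a simple polynomial of the data is an optimal test. In others, such as planted dense subgraphs, there is a wide range of parameters where detection is possible but low-degree polynomials fail. These two behaviors have mostly been established one model at a time. This paper gives a condition on the planted distribution that rules out the second behavior.

\subsection{Phase transitions and detection gaps}

Our starting point is the work of Wee and Mao \cite{WM25}. They expand the log-likelihood ratio of a planted matching into clusters and prove that the edge or wedge count is optimal. Their expansion converges only at small dimer activity. They suggest that its conclusions persist because the monomer-dimer model has no phase transition \cite{HL72}, and they ask what the expansion says about low-degree polynomials in other planted models. This raises a general question: \emph{does the absence of a phase transition, by itself, imply that low-degree polynomials are optimal?}

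We show that it does. Let $X\sim\cP$ have $N$ coordinates, and reveal each one with probability $t$. A phase transition in $t$ is signalled by a diverging \emph{susceptibility}: given the revealed coordinates, the remaining ones fluctuate collectively. Suppose that the susceptibility is at most $\eta$ until slightly beyond rate $t$. Let $L_t$ be the likelihood ratio of the revealed data against a product null $\cQ$, and let $D=(\eta\log N)^{O(1)}$. Informally, our results are the following.
\begin{itemize}
\item Thresholding a polynomial of degree $D$ is as good as the Neyman--Pearson test (Theorem~\ref{thm:test}).
\item If the projection of the likelihood ratio onto degree $D$ has bounded norm, then
\[
L_t\approx L_t^{\le d}\qquad\text{in } L^1(\cQ)
\]
for a large \emph{constant} $d$ (Theorem~\ref{thm:lower}). The low-degree calculation then gives the asymptotically exact error of the best test, efficient or not.
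\item If degree $N^{\Omega(1)}$ fails while strong detection is possible with a constant fraction of the data withheld, then the susceptibility reaches $N^{\Omega(1)}$ (Corollary~\ref{cor:asymptotic}).
\end{itemize}

\subsection{Unique continuation in place of convergence}

Write $\cP_t,\cQ_t$ for the laws of the revealed data and $\cP_S,\cQ_S$ for the marginals on $S\subset[N]$. Then
\begin{equation}\label{eq:cluster}
\KL(\cP_t,\cQ_t)=\sum_{T\subset[N]}t^{|T|}\sum_{S\subset T}(-1)^{|T\setminus S|}\KL(\cP_S,\cQ_S).
\end{equation}
This is a cluster expansion, since the coefficient of $T$ vanishes whenever $X_T$ splits into two independent parts. Low-degree moments determine its first terms. A gap occurs when those terms are negligible and the sum is nevertheless large.

We do not estimate the terms of \eqref{eq:cluster}. We show instead that, with bounded susceptibility, the logarithmic growth rate of a closely related quantity cannot decrease quickly. If information appeared abruptly, it would therefore keep growing at a similar rate for a time of order $1/\eta$. It would then exceed its trivial polynomial upper bound. This controls an average. Most of the work lies in passing from there to a pathwise statement about $\log L_t$, and then to polynomials that behave well under two nearly singular measures.

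\subsection{Related work}

\paragraph{What a low-degree bound implies}
The low-degree conjecture \cite{Hop18,KWB19} asserts that a bounded low-degree likelihood ratio rules out efficient noise-tolerant tests. Its general formulations are false \cite{HW21,BHJK25,Mao26}. Two recent papers prove statistical indistinguishability after noise for particular classes. Hsieh, Kane, Kothari, Li, Mohanty and Tiegel \cite{HKK26} treat Boolean vectors whose law is invariant under all coordinate permutations. Chen and Li \cite{CL26} treat graphs of small treewidth planted in $G(n,c/n)$. Theorem~\ref{thm:lower} has a conclusion of this kind with no symmetry and no planted subgraph. It does not contain those results, which use smaller degrees and assume nothing about susceptibility.

\paragraph{Phase transitions and hardness}
The association between hard phases and phase transitions comes from physics \cite{ZK16}. The general theorems we know of go from a transition to hardness. Sharp thresholds give lower bounds for bounded-depth circuits \cite{GMZ23}, and jumps of the minimum mean squared error give lower bounds for stable estimators \cite{YZ26}. We prove an implication in the opposite direction.

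\paragraph{Spectral independence and polynomial approximation}
Bounded susceptibility under every conditioning is spectral independence \cite{ALO20}, and revealing coordinates in random order is a localization scheme \cite{CE22}. Chandrasekaran, Gaitonde, Moitra and Vasilyan \cite{CGMV26} use localization schemes to approximate noise-stable functions by polynomials under dependent measures. A log-convexity argument for Gaussian smoothing under a curvature bound appears in \cite[Appendix~H]{Sco26}. Our Proposition~\ref{prop:frequency} is a close relative of these estimates, and its proof follows the frequency method for parabolic equations \cite{AN67,Poo96}. Those approximation results concern the $L^2$ space of a single measure. They do not directly apply to detection, where the relevant norms can be exponential in $N$.

\paragraph{Planted matchings}
Detection of a planted matching in a homogeneous random graph is analyzed in \cite{Jan94,WM25,AALRS26}. These works identify the threshold and explicit tests, which our general theorems do not. Inhomogeneous graphs, where limits need not be Gaussian, are proposed for study in \cite{WM25}. We consider them in Section~\ref{sec:matching}.

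\subsection{Notation}

The letters $C,c$ denote positive absolute constants that may change from line to line. A function on a product space is a \emph{polynomial of degree at most $D$} if it is a sum of functions of at most $D$ coordinates each. Under a product measure, $f=\sum_k f^{=k}$ denotes the orthogonal (Hoeffding) decomposition by degree, and $f^{\le D}=\sum_{k\le D}f^{=k}$. The norms $\|\cdot\|_p$ are taken under the null.

\section{Main results}

\subsection{Problem formulation}

Let $\Omega=\Omega_1\times\dots\times\Omega_N$ be a product of finite sets. Let $\cP$ be any distribution on $\Omega$, and let $\cQ=Q_1\otimes\dots\otimes Q_N$. Set
\[
q:=\min_{i,b}Q_i(b)>0,\qquad W:=3N/q.
\]
For random graphs the coordinates are the possible edges, and typically $\log W=O(\log N)$.

\begin{definition}[Observation path]
Let $\omega_1,\dots,\omega_N$ be independent and uniform on $[0,1]$, independent of $X\in\Omega$, and let $S_t=\{i:\omega_i\le t\}$. The observation $Y_t\in\prod_i(\Omega_i\cup\{*\})$ is $X$ with every coordinate outside $S_t$ replaced by $*$. Its laws under $\cP$ and $\cQ$ are $\cP_t$ and $\cQ_t$. We write
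\[
L_t:=\frac{\ud\cP_t}{\ud\cQ_t}(Y_t),\qquad \Adv_D(t):=\|L_t^{\le D}\|_2 .
\]
\end{definition}

We also use $\cP$ and $\cQ$ for the joint laws of $(X,\omega)$. Note that $\cQ_t$ is a product measure. The usual norm of the low-degree likelihood ratio is $\Adv_D(1)$, and it bounds $\Adv_D(t)$ by Lemma~\ref{lem:L2}.

\begin{problem}[Detection at rate $t$]
Given $Y_t$, test $H_0:X\sim\cQ$ against $H_1:X\sim\cP$.
\end{problem}

\begin{definition}[Susceptibility]
Let $y$ be an observation of the coordinates in $S$ that has positive probability under $\cP$. Its susceptibility $\sus(y)$ is the least $\eta\ge1$ such that
\begin{align}
\Var_\cP\Big(\sum_{i\notin S}f_i(X_i)\,\Big|\,y\Big)&\le\eta\sum_{i\notin S}\Var_\cP\big(f_i(X_i)\mid y\big)&&\text{for all } f_i:\Omega_i\to\mathbb R,\label{eq:SI}\\
\cP(X_i=b\mid y)&\le\eta\,Q_i(b)&&\text{for all } i\notin S,\ b\in\Omega_i.\label{eq:ratio}
\end{align}
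\end{definition}

For binary data, the best constant in \eqref{eq:SI} is the top eigenvalue of the conditional correlation matrix. Condition \eqref{eq:ratio} always holds with $\eta=1/q$, so it matters only for sparse nulls. For $G(n,1/2)$ it holds with $\eta=2$.

\begin{assumption}[No phase transition]\label{asmpt}
Let $\eps\in(0,1/2)$, $0<t\le1-2\eps$ and $\eta\ge1$. For every $r\le t+\eps$,
\[
\cP\big(\sus(Y_r)>\eta\big)\le(\eps/W)^4 .
\]
\end{assumption}

Nothing is assumed beyond rate $t+\eps$. A model that has a phase transition is therefore covered up to its first one.

\subsection{Optimality of low-degree tests}

Our positive result says that one polynomial reproduces the likelihood ratio under both hypotheses.

\begin{theorem}\label{thm:test}
Suppose Assumption~\ref{asmpt} holds, and let $\delta\in(0,1/2]$. There is a nonnegative polynomial $f$ of $Y_t$, of degree at most $\big(\frac{\eta\log W}{\eps\delta}\big)^{C}$, such that the event
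\[
E=\Big\{\big|\min(\sqrt{f},1/\delta)-\min(L_t,1/\delta)\big|>\delta\Big\}
\]
satisfies $\cP_t(E)+\cQ_t(E)\le\delta$. Consequently,
\begin{equation}\label{eq:risk}
\cP_t(f\le1)+\cQ_t(f>1)\le1-\TV(\cP_t,\cQ_t)+2\delta .
\end{equation}
\end{theorem}

The least total error of any test is $1-\TV(\cP_t,\cQ_t)$. A polynomial of degree $D$ can be evaluated in $W^{O(D)}$ arithmetic operations once its coefficients are known. So polylogarithmic susceptibility gives optimal tests of quasi-polynomial size, even if $\cP$ has no efficient description.

\subsection{Low-degree lower bounds hold against all tests}

Theorem~\ref{thm:test} does not say that the low-degree calculation is reliable. A bound on $\Adv_D$ controls expectations of polynomials, and not their distributions. The next result supplies the missing statement.

\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{asmpt} holds. Let $\delta\in(0,1/2]$, $A\ge1$ and $D\ge\big(\frac{\eta A\log W}{\eps\delta}\big)^{C}$. If $\Adv_D(t+\eps)\le A$, then
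\[
\|L_t-L_t^{\le D}\|_1\le\delta,\qquad\text{and}\qquad \|L_t-L_t^{\le d}\|_1\le\delta+Ae^{-\eps d/2}\quad\text{for all } d\le D .
\]
Consequently, $2\TV(\cP_t,\cQ_t)\le\sqrt{A^2-1}+\delta$, and $\cP_t(E)\le A\sqrt{\cQ_t(E)}+\delta$ for every event $E$.
\end{theorem}

\begin{remark}\label{rem:robust}
Both theorems remain true for $\cP$ if Assumption~\ref{asmpt} is only known for some $\cP'$ with $\TV(\cP,\cP')\le c\,\delta^8/A$, where $A=1$ in Theorem~\ref{thm:test}.
\end{remark}

The proofs are in Appendix~\ref{sec:main-proofs}. We record the asymptotic consequences.

\begin{corollary}\label{cor:asymptotic}
Consider a sequence of problems with $q\ge N^{-O(1)}$. Fix $t\in(0,1)$ and $0<\eps\le(1-t)/2$.
\begin{enumerate}[(i)]
\item Suppose Assumption~\ref{asmpt} holds with $\eta=(\log N)^{O(1)}$, and let $D$ be a sufficiently large fixed power of $\log N$. If $\Adv_D(1)=1+o(1)$, then $\TV(\cP_t,\cQ_t)\to0$. If $\Adv_D(1)=O(1)$, then $\cP_t$ is contiguous to $\cQ_t$.
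\item Suppose $\Adv_D(1)=O(1)$ for $D=N^{\alpha}$ with fixed $\alpha>0$, and yet $\TV(\cP_t,\cQ_t)\to1$. Then for all large $N$ there is $r\le t+\eps$ such that $\sus(Y_r)>N^{c\alpha}$ with probability greater than $(\eps/W)^4$. The same holds for every sequence $\cP'$ with $\TV(\cP,\cP')\to0$.
\end{enumerate}
\end{corollary}

The noise in the low-degree conjecture resamples coordinates from $\cQ$. It can be simulated from $Y_t$ by filling in the erased entries, so (i) covers it. The last sentence of (ii) says that the transition cannot be removed by discarding a rare event.

Up to the exponent $C$, the form of Theorem~\ref{thm:lower} cannot be improved. Take $\cQ$ uniform on $\{\pm1\}^N$.
\begin{itemize}
\item \emph{Some data must be withheld.} The density $1+\frac12x_1\cdots x_N$ has $\sus\le3/2$ and $\Adv_{N-1}(1)=1$, but its distance from $\cQ$ is $1/4$.
\item \emph{The degree must grow with $\log N$.} Take $N/k$ independent copies of that example on $k$ coordinates each. Then $\sus\le3/2$ and $\Adv_{k-1}(1)=1$, while $\TV(\cP_t,\cQ_t)\to1$ if $t^kN/k\to\infty$.
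\item \emph{The degree must grow polynomially with $\eta$.} The uniform measure on a linear code of rate $1/4$ and dual distance $\Omega(N)$ has $\sus\le N$ and $\Adv_{cN}(1)=1$, while $\TV(\cP_{1/2},\cQ_{1/2})\to1$.
\end{itemize}

\subsection{Planted matchings in inhomogeneous graphs}\label{sec:matching}

Let $G$ be any graph with edge set $[N]$ and weights $\lambda_e>0$. Draw a matching $\cM$ of $G$ with probability proportional to $\prod_{e\in\cM}\lambda_e$. Under $\cP$, set $X_e=1$ for $e\in\cM$, and let $X_e\sim\mathrm{Bernoulli}(p_e)$ independently otherwise, where the $p_e\in(0,1)$ are arbitrary. Let $\cQ$ be the product measure with the same marginals as $\cP$.

\begin{proposition}\label{prop:examples}
\begin{enumerate}[(i)]
\item If $\sum_{e\ni v}\lambda_e\le\Lambda$ for every vertex $v$, then $\sus(y)\le2(1+\Lambda)^2$ for all $y$.
\item Let $Z\in\{0,1\}^N$ indicate a random basis of a matroid, with probability proportional to a product of positive weights. Given $Z$, let the $X_i$ be independent, with the law of $X_i$ depending only on $i$ and $Z_i$. Then $\sus(y)\le\max(2,1/q)$ for all $y$ and every product null.
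\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{sec:examples}. The equal average density model of \cite{WM25} has $G=K_n$, constant $p_e$, and $\Lambda\le1/60$. By (i), Theorems~\ref{thm:test} and~\ref{thm:lower} hold at polylogarithmic degree for every fixed $t<1$, every polylogarithmic $\Lambda$, every host graph, and all edge probabilities with $q\ge N^{-O(1)}$. Part (ii) covers, for example, weighted spanning trees of any graph planted in a dense background.

\section{A frequency inequality}

This section shows that the predictability of a function of $X$ cannot grow quickly and then slow down.

\begin{proposition}\label{prop:frequency}
Fix $i\in[N]$, $u:\Omega\to[-1,1]$ and $\kappa>0$. Define
\[
m_S=\EE_\cP[u(X)\mid X_S],\qquad a(r)=\EE_\cP\big[m_{S_r\setminus\{i\}}^2\big],\qquad \nu(r)=\frac{r\,a'(r)}{a(r)+\kappa}.
\]
If $r\in(0,1)$, $\eta\ge1$ and $\cP(\sus(Y_r)>\eta)\le\beta$, then
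\begin{equation}\label{eq:frequency}
\nu'(r)\ge-\frac{2\eta-1}{1-r}\,\nu(r)-\frac{2N^2\beta}{\kappa(1-r)^3}.
\end{equation}
If $\beta=0$ and $a(r)>0$, one may take $\kappa=0$ and omit the last term.
\end{proposition}

\begin{proof}
Write $S=S_r\setminus\{i\}$, and let $j,k$ range over $[N]\setminus\{i\}$. In this proof, norms and inner products are in $L^2(\Omega,\cP)$, and $\EE$ averages over $S$. Put $v_j=\partial_jm_S=m_{S\cup\{j\}}-m_{S\setminus\{j\}}$ and $v_{jk}=\partial_j\partial_km_S$.

By Pythagoras, $\partial_j\|m_S\|^2=\|v_j\|^2$. Hence
\begin{equation}\label{eq:a1}
a'=\sum_j\EE\|v_j\|^2=\frac1{1-r}\,\EE\sum_{j\notin S}\|v_j\|^2\ge0 .
\end{equation}
Let $j\ne k$ lie outside $S$. The increment $v_k+v_{jk}=m_{S\cup\{j,k\}}-m_{S\cup\{j\}}$ is orthogonal to $v_j$, which is a function of $X_{S\cup\{j\}}$. Therefore
\[
\partial_k\|v_j\|^2=\|v_j+v_{jk}\|^2-\|v_j\|^2=\|v_{jk}\|^2-2\langle v_j,v_k\rangle .
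\]
Differentiating \eqref{eq:a1} gives
\begin{equation}\label{eq:a2}
a''=\sum_{j\ne k}\EE\|v_{jk}\|^2-\frac{2}{(1-r)^2}\,\EE\Big[\Big\|\sum_{j\notin S}v_j\Big\|^2-\sum_{j\notin S}\|v_j\|^2\Big].
\end{equation}
Given $X_S$, each $v_j$ with $j\notin S$ is a centered function of $X_j$ with variance at most $1$. Also, $S$ has the law of $S_r$ conditioned on $i\notin S_r$, so \eqref{eq:SI} fails at $X_S$ with probability at most $\beta/(1-r)$. The last expectation in \eqref{eq:a2} is thus at most $(\eta-1)(1-r)a'+N^2\beta/(1-r)$.

Now expand the Hilbert-valued function $S\mapsto m_S$ in the $r$-biased Fourier basis of the cube, and let $w_\ell$ be its squared norm at level $\ell$. Parseval's identity gives
\[
a=\sum_\ell w_\ell,\qquad r(1-r)a'=\sum_\ell\ell w_\ell,\qquad r^2(1-r)^2\sum_{j\ne k}\EE\|v_{jk}\|^2=\sum_\ell\ell(\ell-1)w_\ell .
\]
By Cauchy--Schwarz, $(\sum\ell w_\ell)^2\le(a+\kappa)\sum\ell^2w_\ell$. Substituting into \eqref{eq:a2},
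\[
a''\ge\frac{(a')^2}{a+\kappa}-\frac{a'}{r(1-r)}-\frac{2(\eta-1)a'}{1-r}-\frac{2N^2\beta}{(1-r)^3}.
\]
Since $\nu'=\frac\nu r+\frac{r}{a+\kappa}\big(a''-\frac{(a')^2}{a+\kappa}\big)$, this proves \eqref{eq:frequency}.
\end{proof}

For $B\subset\Omega$, let $a_{i,b}$ be the function $a$ associated with $i$ and $u(x)=\one_B(x)(\one\{x_i=b\}-Q_i(b))$. Define
\begin{equation}\label{eq:Gamma}
\Gamma_B(r):=\sum_{i}\sum_{b\in\Omega_i}\frac{a_{i,b}(r)}{Q_i(b)},\qquad F:=\frac{20\,\eta\log W}{\eps}.
\end{equation}

\begin{corollary}\label{cor:doubling}
Suppose Assumption~\ref{asmpt} holds. For every $B\subset\Omega$ and $0<r\le r'\le t+\eps/2$,
\[
\Gamma_B(r')\le(r'/r)^F\,(\Gamma_B(r)+1).
\]
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:frequency} to $a=a_{i,b}$ with $\kappa=W^{-2}$. On $(0,t+\eps]$ the last term of \eqref{eq:frequency} is at most $1$ in size, so $(\nu+1)'\ge-(\nu+1)/h$ with $h=\eps/(2\eta)$. For $r\le t+\eps/2$ it follows that
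\[
\frac he\,(\nu(r)+1)\le\int_r^{r+h}(\nu(v)+1)\,\ud v\le h+\log\frac{a(r+h)+\kappa}{a(r)+\kappa}\le h+3\log W .
\]
Thus $\nu(r)\le F$, and integrating gives $a(r')\le(r'/r)^F(a(r)+\kappa)$. Now sum, using $\sum_{i,b}\kappa/Q_i(b)\le\kappa N/q^2\le1$.
\end{proof}

\section{The case of exactly matching moments}

The simplest case shows how \eqref{eq:frequency} substitutes for convergence of \eqref{eq:cluster}. Suppose that $\sus(y)\le\eta$ for all $y$, and that $\cP$ and $\cQ$ have the same marginals on every $D$ coordinates. Then all clusters of size at most $D$ vanish.

Take $B=\Omega$. Each $a_{i,b}$ is a polynomial vanishing to order at least $D$ at $0$. Unless it is identically zero, it is positive on $(0,1)$, and with $\kappa=0$ we have $\nu(0+)\ge D$. Then \eqref{eq:frequency} gives $\nu(r)\ge D(1-r)^{2\eta-1}$. Integrating from $r$ to $1$ and using $\Gamma_\Omega(1)\le W$, we get $\Gamma_\Omega(r)\le W\exp(-D(1-r)^{2\eta}/(2\eta))$. By the chain rule and the inequality $\KL\le\chi^2$, the derivative of $\KL(\cP_r,\cQ_r)$ is at most $\Gamma_\Omega(r)$. Hence
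\[
\KL(\cP_t,\cQ_t)\le W\exp\Big(-\frac{D(1-t)^{2\eta}}{2\eta}\Big).
\]
For fixed $\eta$ and $t<1$, the vanishing of the first $O(\log W)$ orders of the cluster expansion thus makes the whole sum negligible.

This argument needs the moments to match exactly, and it loses exponentially in $\eta$. It also controls only an average, whereas $\cP$ may be a mixture whose parts become detectable at very different rates. The general proof has three further steps.
\begin{enumerate}
\item We apply Corollary~\ref{cor:doubling} to the set $B$ of those $X$ that are not yet detectable. This shows that, just after $\log L_r$ first passes a given level, it is still only polynomial in $F$ (Appendix~\ref{sec:nojump}).
\item At that moment $\cP$ is dominated by $e^{\mathrm{poly}(F)}\cQ$. Erasing a $1/F$ fraction of the data lets polynomials approximate bounded functions accurately enough to absorb this factor (Appendix~\ref{sec:approx}).
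\item We sum the squares of these polynomials over all moments at which the passage could occur. Squares are nonnegative, so their behavior on the rest of the support of $\cP$ does no harm (Appendix~\ref{sec:main-proofs}).
\end{enumerate}

\section{Concluding remarks and future directions}

For product nulls, bounded susceptibility makes the low-degree method both an optimal test and a valid information-theoretic lower bound. Several limitations remain.

The polynomial in Theorem~\ref{thm:test} is shown to exist, and we give no efficient way to find its coefficients. The exponent $C$ is not optimized. It is too large for the results to say anything about planted clique, where low-degree hardness ends near degree $\log^2N$. The examples above leave open whether degree $O(\eta\log W)$ suffices for fixed $\eps$, $\delta$ and $A$.

Assumption~\ref{asmpt} asks for a polynomially small failure probability. We do not know whether it is enough that the susceptibility stays bounded along the whole path with probability $1-o(1)$. Finally, it would be interesting to allow a dependent null, which would cover testing between two planted models.

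\appendix

\section{The log-likelihood ratio does not jump}\label{sec:nojump}

Throughout the appendices, $F$ is given by \eqref{eq:Gamma}, and
\[
\rho:=e^{-1/F},\qquad s:=1-\rho\in\Big[\frac1{2F},\frac1F\Big].
\]
Let $\cF_r$ be the $\sigma$-field generated by $(Y_v)_{v\le r}$. Under any law for $X$, the path $(Y_r)$ is Markov, and each hidden coordinate is revealed at rate $1/(1-r)$. The density of $\cP$ with respect to $\cQ$ on $\cF_r$ is $L_r$.

Given $\gamma\in(0,1/2]$ and $M\ge1$, define a grid and a first passage index by
\[
J:=\lceil F\log(4N/\gamma)\rceil,\qquad t_j:=t\rho^{J-j}\quad(0\le j\le J+1),\qquad \sigma:=\min\big(\{j:L_{t_j}>M\}\cup\{J\}\big).
\]
Note that $t_0\le\gamma/(4N)$, $t_J=t$ and $t_{J+1}\le t+\eps/2$. The goal of this section is the following.

\begin{proposition}\label{prop:nojump}
Suppose Assumption~\ref{asmpt} holds for some $\cP'$ with $\TV(\cP,\cP')\le\gamma/14$. There is $M'\ge1$ with $\log M'\le(F/\gamma)^C\log(eM)$ such that
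\[
\cP\big(\sigma\ge1\text{ and }L_{t_{\sigma+1}}\le M'\big)\ge1-\gamma .
\]
\end{proposition}

It follows from an estimate for a single step of the grid.

\begin{lemma}\label{lem:onestep}
Suppose Assumption~\ref{asmpt} holds. Let $\gamma\in(0,1/2]$, $M\ge1$, $r>0$ and $r':=r/\rho^2\le t+\eps/2$. Then
\[
\cP\big(L_r\le M,\ \log L_{r'}>(F/\gamma)^C\log(eM)\big)\le4\gamma .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:nojump}]
Let $L'_r$ be the likelihood ratio of $\cP'$. Apply Lemma~\ref{lem:onestep} to $\cP'$, with $2M$ and $\gamma/(16J)$, at $r=t_0,\dots,t_{J-1}$. This gives $M'$ of the stated size such that, outside an event of $\cP'$-probability $\gamma/4$,
\[
L'_{t_{j-1}}\le2M\quad\Longrightarrow\quad L'_{t_{j+1}}\le M'/2\qquad(1\le j\le J).
\]
Under $(\cP+\cP')/2$, the process $2L'_r/(L_r+L'_r)-1$ is a martingale whose final value has mean absolute value $\TV(\cP,\cP')$. By Doob's inequality at level $1/3$, we have $L'_r/L_r\in[1/2,2]$ for all $r$, outside an event of $\cP$-probability $6\TV(\cP,\cP')$. Finally, $S_{t_0}=\emptyset$ with probability at least $1-\gamma/4$. In that case $L_{t_0}=1$, so $\sigma\ge1$ and $L_{t_{\sigma-1}}\le M$. The total exceptional $\cP$-probability is at most $\gamma/2+7\TV(\cP,\cP')\le\gamma$.
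\end{proof}

\subsection{From a bound in probability to a bound in mean}

To use Corollary~\ref{cor:doubling} we need to bound a mean, but we only know that $L_r\le M$ with some probability. The next lemma bridges this gap at the cost of lowering the rate. It uses a sequential coupling in the style of Marton \cite{Mar86}.

\begin{lemma}\label{lem:mean}
Let $r\in(0,1)$ and $\Delta\ge0$. Let $\ell:2^{[N]}\to\mathbb R$ satisfy $\ell(S\cup\{i\})\le\ell(S)+\Delta$ for all $S$ and $i$. Suppose that $\PP(\ell(S_r)\le k)\ge\gamma$ and $\EE e^{\ell(S_{\rho r})-\ell(S_r)}\le1/\gamma$. Then
\[
\EE\,\ell(S_{\rho r})\le k+\frac{2\Delta+4}{s}\log\frac1\gamma .
\]
\end{lemma}

\begin{proof}
Write $d(\cdot,\cdot)$ for the binary KL divergence. We first check that, for $\theta\in[0,1]$,
\begin{equation}\label{eq:twopoint}
(\rho r-\theta)_+\le\frac2s\,d(\theta,r),\qquad \theta\,d\big(\min(1,\rho r/\theta),\rho\big)\le\frac2s\,d(\theta,r).
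\end{equation}
Recall that $d(\theta,r)\ge(\theta-r)^2/(2\max(\theta,r))$. If $\theta<\rho r$, then $r-\theta\ge sr$, so $\frac2sd(\theta,r)\ge r-\theta$. This exceeds both $\rho r-\theta$ and $\theta\log(1/\rho)\le sr$. If $\theta\ge\rho r$, the first bound is trivial. For the second, the inequality $d(x,\rho)\le(x-\rho)^2/(\rho s)$ bounds the left side by $\rho(r-\theta)^2/(s\theta)$, and $\theta/\rho\ge\max(\theta,r)$.

Let $U$ have the law of $S_r$ conditioned on $\ell(S_r)\le k$, and put $\theta_i=\PP(i\in U\mid U\cap[i-1])$. By the chain rule, $\sum_i\EE\,d(\theta_i,r)\le\log(1/\gamma)$. Generate $U$ from independent uniform variables $\xi_i$ by including $i$ when $\xi_i\le\theta_i$. Let $V=\{i:\xi_i\le\rho r\}$, which has the law of $S_{\rho r}$.

The first bound in \eqref{eq:twopoint} gives $\EE|V\setminus U|\le\frac2s\log\frac1\gamma$. The KL divergence of the law of $(U\cap V,U)$ from that of $(S_{\rho r},S_r)$ equals
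\[
\sum_i\EE\Big[d(\theta_i,r)+\theta_i\,d\big(\min(1,\rho r/\theta_i),\rho\big)\Big]\le\Big(1+\frac2s\Big)\log\frac1\gamma .
\]
The Gibbs variational inequality therefore gives $\EE[\ell(U\cap V)-\ell(U)]\le(2+\frac2s)\log\frac1\gamma$. To conclude, use $\ell(V)\le\ell(U\cap V)+\Delta|V\setminus U|$ and $\ell(U)\le k$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:onestep}}

\underline{Step 1: The undetected set.} Put $r_1=\rho r$. Let $B$ be the set of $x$ in the support of $\cP$ such that
\[
\cP(L_r\le M\mid X=x)\ge\gamma\qquad\text{and}\qquad\EE_\cP[L_{r_1}/L_r\mid X=x]\le1/\gamma .
\]
Since $\EE_\cP[L_{r_1}/L_r]\le\EE_\cQ L_{r_1}=1$, Markov's inequality gives
\begin{equation}\label{eq:notB}
\cP(L_r\le M,\ X\notin B)\le2\gamma .
\end{equation}
We may thus assume $p:=\cP(B)\ge\gamma$. Let $\cP^B=\cP(\cdot\mid X\in B)$, with expectation $\EE^B$, and let $\psi_v=\cP(X\in B\mid\cF_v)$. The likelihood ratio of $\cP^B$ against $\cQ$ is $L^B_v=L_v\psi_v/p$. Put $g(v)=\EE^B\log L^B_v\ge0$.

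For each $x\in B$, Lemma~\ref{lem:mean} applies to $\ell(S)=\log(\cP_S(x_S)/\cQ_S(x_S))$, with $\Delta=\log(1/q)$ and $k=\log M$. As $L_v^B\le L_v/\gamma$, we obtain
\begin{equation}\label{eq:H}
g(r_1)\le H:=\log M+CF^2\log(1/\gamma).
\end{equation}

\noindent\underline{Step 2: Comparing $g'$ with $\Gamma_B$.} When $\psi_v>0$ and $i\notin S_v$, let $R_i(b)=\cP^B(X_i=b\mid Y_v)/Q_i(b)$. Define
\[
\Phi_v=\sum_{i\notin S_v}\sum_bQ_i(b)R_i(b)\log R_i(b),\qquad\Xi_v=\sum_{i\notin S_v}\sum_bQ_i(b)(R_i(b)-1)^2,
\]
and set both to zero when $\psi_v=0$. Then $0\le\Phi_v\le\Xi_v\le W$. Revealing coordinate $i$ changes $\log L^B$ by $\log R_i(X_i)$. Hence
\begin{equation}\label{eq:martingale}
\log L^B_v-\int_0^v\frac{\Phi_w}{1-w}\,\ud w\quad\text{is a martingale under }\cP^B,
\end{equation}
and $g'(v)=\EE^B\Phi_v/(1-v)$. For $i\notin S_v$, the function $u$ used in \eqref{eq:Gamma} has conditional mean $\psi_vQ_i(b)(R_i(b)-1)$ given $Y_v$. Therefore
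\begin{equation}\label{eq:GammaXi}
(1-v)\,\Gamma_B(v)=\EE_\cP[\psi_v^2\,\Xi_v]=p\,\EE^B[\psi_v\,\Xi_v].
\end{equation}
If $\sus(Y_v)\le\eta$, then \eqref{eq:ratio} gives $R_i(b)\le\eta/\psi_v$. Since $x\log x-x+1\ge(x-1)^2/(2\max(1,x))$, we then have $\psi_v\Xi_v\le2\eta\Phi_v$. The event $\sus(Y_v)>\eta$ contributes at most $W(\eps/W)^4\le\eps$ to \eqref{eq:GammaXi}. So
\begin{equation}\label{eq:Gammag}
\Gamma_B(v)\le2\eta\,g'(v)+1\qquad(v\le t+\eps).
\end{equation}

\noindent\underline{Step 3: Continuation past $r$.} By \eqref{eq:H} and the mean value theorem, $g'(r_0)\le H/(sr_1)$ for some $r_0\in[\rho r_1,r_1]$. Every $v\in[r_1,r']$ satisfies $(v/r_0)^F\le\rho^{-4F}=e^4$. Also $r'-r_1\le Csr_1$. Corollary~\ref{cor:doubling} and \eqref{eq:Gammag} now give
\begin{equation}\label{eq:intGamma}
\int_{r_1}^{r'}\Gamma_B(v)\,\ud v\le e^4(r'-r_1)\Big(\frac{2\eta H}{sr_1}+2\Big)\le C\eta H .
\end{equation}

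\noindent\underline{Step 4: Returning to $L_{r'}$.} Let $\tau=\min(r',\inf\{v\ge r_1:\psi_v<\gamma\})$. Then
\begin{equation}\label{eq:stop}
\cP(X\in B,\ \psi_\tau<\gamma)=\EE_\cP[\psi_\tau\one\{\psi_\tau<\gamma\}]\le\gamma .
\end{equation}
For $r_1\le v<\tau$ we have $\Phi_v\le\psi_v\Xi_v/\gamma$. Optional stopping in \eqref{eq:martingale}, together with \eqref{eq:GammaXi} and \eqref{eq:intGamma}, yields
\[
p\,\EE^B\log L^B_\tau\le p\,g(r_1)+\frac1\gamma\int_{r_1}^{r'}\Gamma_B(v)\,\ud v\le\frac{C\eta H}{\gamma}.
\]
The negative part of $\log L_\tau^B$ has mean at most $\EE^B[1/L^B_\tau]\le1$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\cP\big(X\in B,\ \log L^B_\tau>C\eta H/\gamma^2\big)\le\gamma .
\end{equation}
If $\psi_\tau\ge\gamma$, then $\tau=r'$ and $L_{r'}\le L^B_\tau/\gamma$. Since $\eta\le F$, the lemma follows from \eqref{eq:notB}, \eqref{eq:stop} and \eqref{eq:markov}.\qed

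\section{Polynomial approximation under the null}\label{sec:approx}

The two lemmas in this section do not use Assumption~\ref{asmpt}. The first is standard.

\begin{lemma}\label{lem:L2}
Let $0<r\le r'\le1$, let $\phi$ be a function of $Y_{r'}$, and let $\bar\phi=\EE_\cQ[\phi\mid Y_r]$. Then $\bar\phi^{=k}=\EE_\cQ[\phi^{=k}\mid Y_r]$ and $\|\bar\phi^{=k}\|_2^2\le(r/r')^k\|\phi^{=k}\|_2^2$. In particular, $\Adv_D(r)$ is nondecreasing in $r$.
\end{lemma}

\begin{proof}
The conditional expectation is a tensor product of one-coordinate operators, each preserving constants and means. In one coordinate, $Y_r$ copies $Y_{r'}$ if an independent coin of bias $r/r'$ succeeds, and equals $*$ otherwise. For centered $\phi$, conditioning on both $Y_r$ and the coin gives squared norm $(r/r')\|\phi\|_2^2$. Forgetting the coin can only decrease this. For the last claim, note that $L_r=\EE_\cQ[L_{r'}\mid Y_r]$.
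\end{proof}

For a function $\phi$ of $Y_{\rho r}$, write $\sK\phi=\EE[\phi\mid Y_r]$. This is the same function under $\cP$ and $\cQ$, since it averages only over erasures. We need to approximate it in $L^4$. The proof combines analyticity of noise operators on $L^p$, as in \cite{Ste70}, with Taylor truncation after a change of variable, as in \cite{Bar16}.

\begin{lemma}\label{lem:L4}
Let $r\in(0,1)$, and let $\phi$ be a real function of $Y_{\rho r}$ with $|\phi|\le1$. For every $k$ there is a real polynomial $h$ of $Y_r$, of degree at most $k$, with $\|h-\sK\phi\|_4\le s^{-C}\exp(-s^Ck)$.
\end{lemma}

\begin{proof}
For complex $w,v$, define $\mathsf R(w,v)=|w+v|^4-|w|^4-4|w|^2\operatorname{Re}(\bar wv)$. Then
\begin{equation}\label{eq:bregman}
\mathsf R(w,v)=2|w|^2|v|^2+\big(2\operatorname{Re}(\bar wv)+|v|^2\big)^2\asymp|v|^2(|w|^2+|v|^2),
\end{equation}
with absolute implied constants.

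First take one coordinate and an arbitrary complex $\phi$. Let $y$ be the observation at rate $r$ under the null, and put
\[
\phi_*=\phi(*),\quad\zeta=\phi(y)-\phi_*,\quad\xi=\zeta-\EE\zeta,\quad\mu=\phi_*+\rho\,\EE\zeta,\quad V=\EE\big[|\xi|^2(|\mu|^2+|\xi|^2)\big].
\]
For $z\in\mathbb C$, define the linear operator $\sK_z\phi=\mu+z\xi$, so that $\sK_\rho=\sK$. Since $\EE\xi=0$,
\[
G(z):=\|\sK_z\phi\|_4^4=|\mu|^4+\EE\,\mathsf R(\mu,z\xi).
\]
By \eqref{eq:bregman}, $G(z)\le|\mu|^4+C|z|^2V$ for $|z|\le1$, and $G(\rho)\ge|\mu|^4+cV$. Hence $G(z)\le G(\rho)$ on a disc $|z|\le c_1$. The explicit formula in \eqref{eq:bregman} also gives $|G'(z)|\le CV$ for real $z\in[0,1]$.

Next, $\|\phi\|_4^4=\rho\,\EE|\phi_*+\zeta|^4+s|\phi_*|^4$. Expand both terms around $w=\phi_*+\rho\zeta=\sK\phi$. The linear terms cancel, leaving
\[
\|\phi\|_4^4-G(\rho)=\EE\big[\rho\,\mathsf R(w,s\zeta)+s\,\mathsf R(w,-\rho\zeta)\big]\ge cs\,\EE\big[|\zeta|^2(|\phi_*|^2+|\zeta|^2)\big]\ge c\,sV .
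\]
The last step uses $\EE|\xi|^2\le\EE|\zeta|^2$, $\EE|\xi|^4\le16\,\EE|\zeta|^4$ and $|\mu|^2\le2|\phi_*|^2+2\,\EE|\zeta|^2$. Thus $G(\rho')\le\|\phi\|_4^4$ for $\rho'=\rho+c_2s$, where $c_2\in(0,1)$ is absolute.

So $\sK_z$ is a contraction between the complex $L^4$ spaces for $|z|\le c_1$ and for $z=\rho'$. It is affine in $z$, so it is a contraction on the convex hull $\mathcal Z$ of these points. By Fubini's theorem, the same holds for the tensor product over all $N$ coordinates, which is
\[
\sK_z\phi=\sum_n(z/\rho)^n(\sK\phi)^{=n}.
\]

Let $z(w)=\rho'(1-(1-w)^\alpha)$, where $\alpha>0$ is an absolute constant with $2^\alpha-1+\alpha\pi/2\le c_1$. We claim that $z$ maps the open unit disc into $\mathcal Z$. Write $(1-w)^\alpha=ue^{\mathrm i\vartheta}$, with $0<u\le2^\alpha$ and $|\vartheta|\le\alpha\pi/2$. If $u\le1$, then $z(w)$ is a convex combination of $\rho'$ and $\rho'(1-e^{\mathrm i\vartheta})$. If $u>1$, then $|z(w)|\le c_1$. This proves the claim.

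Now take $\phi$ as in the statement, and expand $\sK_{z(w)}\phi=\sum_nw^n\phi_n$. Cauchy's estimate gives $\|\phi_n\|_4\le1$. Each $\phi_n$ is real, and has degree at most $n$ because $z(0)=0$. Finally, $z(w_0)=\rho$ for some $w_0\in(0,1)$ with $1-w_0\ge(c_2s)^{1/\alpha}\ge s^C$. The polynomial $h=\sum_{n\le k}w_0^n\phi_n$ has error at most $w_0^{k}/(1-w_0)$.
\end{proof}

\section{Proofs of the main results}\label{sec:main-proofs}

Both proofs use Assumption~\ref{asmpt} only through Proposition~\ref{prop:nojump}, with $\gamma\ge c\,\delta^8/A$. They therefore also prove Remark~\ref{rem:robust}. We keep the notation of that proposition and write $G_j=\{L_{t_{j+1}}\le M'\}$. For every $E\in\cF_{t_{j+1}}$,
\begin{equation}\label{eq:transfer}
\cP(E\cap G_j)\le M'\cQ(E).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:test}}

Take $\gamma=(\delta/20)^8$ and $M=4J^2\gamma^{-3}$. For $1\le j\le J$, let $\theta_j=\cP(G_j\mid Y_{t_j})$ and
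\[
\widehat L_j=\EE_\cQ\big[L_{t_{j+1}}\one_{G_j}\mid Y_{t_j}\big]=\theta_jL_{t_j},\qquad h_j=\widehat L_j^{\le k},\qquad k=\lceil F\log(JM'^2/\gamma^3)\rceil .
\]
Since $\|L_{t_{j+1}}\one_{G_j}\|_2^2\le M'$, Lemma~\ref{lem:L2} gives $\|h_j-\widehat L_j\|_2^2\le\rho^kM'$. Let $E_j=\{|h_j-\widehat L_j|>\gamma\}$. By Chebyshev's inequality and \eqref{eq:transfer},
\begin{equation}\label{eq:Ej}
\cQ(E_j)\le\gamma/J,\qquad\cP(E_j\cap G_j)\le\gamma/J .
\end{equation}
Define
\[
f=h_J^2+\frac1M\sum_{j=1}^Jh_j^2 .
\]

\noindent\underline{Under $\cQ$.} By Doob's inequality, $\max_jL_{t_j}\le1/\gamma$ with probability at least $1-\gamma$, and in that case $\sigma=J$. The event $\{\sigma=J\}$ lies in $\cF_t$, so the Markov property gives
\[
\EE_\cQ\big[(L_t-\widehat L_J)\one\{\sigma=J\}\big]=\cP(\sigma=J,\ G_J^c)\le\gamma .
\]
Combine this with \eqref{eq:Ej}. Outside an event of probability $3\sqrt\gamma$, we have $|h_J-L_t|\le2\sqrt\gamma$ and $|h_j|\le2/\gamma$ for all $j$. The second term of $f$ is then at most $\gamma$. Hence
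\begin{equation}\label{eq:underQ}
\cQ\big(|\sqrt f-L_t|>3\sqrt\gamma\big)\le3\sqrt\gamma .
\end{equation}

\noindent\underline{Under $\cP$.} The event in \eqref{eq:underQ} lies in $\cF_t$. Its intersection with $\{L_t\le\gamma^{-1/4}\}$ therefore has $\cP$-probability at most $3\gamma^{1/4}$. On $\{L_t>\gamma^{-1/4}\}$ it suffices to show that $\sqrt f\ge1/\delta$.

Note that $\cP(G_j,\ \theta_j<x)\le x$ for every $x>0$. Use this together with Proposition~\ref{prop:nojump} and \eqref{eq:Ej}. Outside an event of probability $3\gamma+\gamma^{1/8}$, we have
\[
\sigma\ge1,\qquad h_\sigma\ge\theta_\sigma L_{t_\sigma}-\gamma,\qquad\theta_\sigma\ge\gamma/J,\qquad\text{and}\qquad\theta_J\ge\gamma^{1/8}\text{ if }\sigma=J .
\]
If $\sigma=J$ and $L_t>\gamma^{-1/4}$, then $\sqrt f\ge\gamma^{-1/8}-\gamma\ge1/\delta$. If $\sigma<J$, then $L_{t_\sigma}>M$, so $h_\sigma\ge M\gamma/(2J)$ and $f\ge1/\gamma\ge\delta^{-2}$.

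\smallskip
\noindent\underline{Fixing the randomness.} Altogether $\cP(E)+\cQ(E)\le10\gamma^{1/8}\le\delta$. So far $f$ is a function of $Y_{t_1},\dots,Y_{t_J}$. Under both hypotheses these can be generated from $Y_t$ and independent uniform variables $\omega'_i$, by erasing coordinate $i$ at time $t_j$ when $\omega'_i>t_j/t$. Some fixed value of $\omega'$ preserves the bound. For that value, $f$ is a polynomial of $Y_t$ of degree at most $2k\le(F/\delta)^C$.

The excess error of the test $\one\{f>1\}$ over the optimal test $\one\{L_t>1\}$ is the $\cQ_t$-integral of $|L_t-1|$ over the set where they disagree. Outside $E$, disagreement forces $|L_t-1|\le\delta$. The set $E$ contributes at most $\cP_t(E)+\cQ_t(E)\le\delta$. This proves \eqref{eq:risk}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $\gamma=\delta^2/(200A)$, $\gamma'=\gamma/J$ and $M=16A^2(\gamma')^{-6}$. Let $e_D$ be the error bound of Lemma~\ref{lem:L4} at degree $\lfloor D/2\rfloor$. We have $\log M'\le(FA/\delta)^C$. So if the exponent in the theorem is large enough, then
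\begin{equation}\label{eq:eD}
e_D\le M^{-1/4},\qquad M'(e_D/\gamma')^4\le\gamma',\qquad(M'+A)\,e_D\le\delta/2 .
\end{equation}
Let $r\le t+\eps$. By Lemma~\ref{lem:L2}, every polynomial $h$ of $Y_r$ of degree at most $D/2$ satisfies
\begin{equation}\label{eq:square}
\EE_\cP h^2=\EE_\cQ\big[L_r^{\le D}h^2\big]\le A\|h\|_4^2 .
\end{equation}

\noindent\underline{Step 1: The level $M$ is rarely passed.} Fix $1\le j<J$, and let $\phi=\one\{L_{t_j}>M\}$. Let $h$ be the polynomial of $Y_{t_{j+1}}$ given by Lemma~\ref{lem:L4}. We have $\|\sK\phi\|_4^4\le\cQ(L_{t_j}>M)\le1/M$, so \eqref{eq:square} gives $\EE_\cP h^2\le4AM^{-1/2}=(\gamma')^3$. Therefore
\[
\cP(|h|>\gamma')\le\gamma',\qquad\cP\big(G_j,\ |h-\sK\phi|>\gamma'\big)\le\gamma',\qquad\cP(\phi=1,\ \sK\phi\le2\gamma')\le2\gamma'.
\]
The second bound follows from \eqref{eq:transfer} and \eqref{eq:eD}. The third holds because $\sK\phi=\cP(\phi=1\mid Y_{t_{j+1}})$. These three events cover $G_j\cap\{L_{t_j}>M\}$, which thus has probability at most $4\gamma'$.

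On the event of Proposition~\ref{prop:nojump}, either $G_J$ holds, or $G_j\cap\{L_{t_j}>M\}$ holds for some $1\le j<J$. Hence $\cP(G_J^c)\le5\gamma$.

\smallskip
\noindent\underline{Step 2: Approximation in $L^1$.} Let $t'=t_{J+1}$ and $\phi=\operatorname{sign}(L_t-L_t^{\le D})$. Let $h$ be the polynomial of $Y_{t'}$ given by Lemma~\ref{lem:L4}. Then $\EE_\cP h=\EE_\cQ[L_{t'}^{\le D}h]$, and $\EE_\cP h^2\le4A$ by \eqref{eq:square}. Lemma~\ref{lem:L2} gives
\[
\|L_t-L_t^{\le D}\|_1=\EE_\cP[\sK\phi]-\EE_\cQ\big[L_{t'}^{\le D}\,\sK\phi\big]\le\EE_\cP|\sK\phi-h|+Ae_D .
\]
Split the last expectation according to $G_J$, and use Cauchy--Schwarz on $G_J^c$:
\[
\EE_\cP|\sK\phi-h|\le M'e_D+\sqrt{5\gamma}\,(1+2\sqrt A)\le M'e_D+\delta/2 .
\]
By \eqref{eq:eD}, $\|L_t-L_t^{\le D}\|_1\le\delta$.

For $d\le D$, Lemma~\ref{lem:L2} gives $\|L_t^{\le D}-L_t^{\le d}\|_2\le A(\frac{t}{t+\eps})^{d/2}\le Ae^{-\eps d/2}$. The remaining claims follow from $\|L_t^{\le D}-1\|_2^2\le A^2-1$, $\|L_t^{\le D}\|_2\le A$ and Cauchy--Schwarz.\qed

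\begin{proof}[Proof of Corollary~\ref{cor:asymptotic}]
For (i), apply Theorem~\ref{thm:lower} with $\delta=1/\log N$. For (ii), let $C$ be the exponent in that theorem. Suppose that, along a subsequence, Assumption~\ref{asmpt} holds for $\cP'$ with $\eta=N^{\alpha/(2C)}$. Theorem~\ref{thm:lower} and Remark~\ref{rem:robust}, with $\delta=1/2$, give $\cP_t(E)\le O(\sqrt{\cQ_t(E)})+1/2$ for all $E$. This contradicts $\TV(\cP_t,\cQ_t)\to1$.
\end{proof}

\section{Proofs for planted matchings and matroid bases}\label{sec:examples}

We use the following alternating path coupling. See \cite{AASV21} for a related bound on monomer influences, and \cite{CFJ25} for couplings of this kind. For a graph $H$ with nonnegative edge weights, let $U_H$ be the set of vertices left uncovered by a matching drawn from its monomer-dimer measure.

\begin{lemma}\label{lem:coupling}
For every vertex $u$ of $H$, the sets $U_H$ and $U_{H-u}$ can be coupled to differ in exactly one vertex.
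\end{lemma}

\begin{proof}
Induct on the number of vertices, and condition on what happens at $u$ in $H$. If $u$ is uncovered, then $U_H\setminus\{u\}$ has the law of $U_{H-u}$. If $u$ is matched to $v$, then $U_H$ has the law of $U_{H-u-v}$, and the induction hypothesis applies to $H-u$ and $v$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
(i) Condition on an observation $y$ of the edges in $S$. The posterior law of $\cM$ is a monomer-dimer measure, with weights $\lambda_ey_e/p_e$ on $S$ and $\lambda_e$ elsewhere. In this paragraph and the next, all probabilities are conditional on $y$, and $e,f\notin S$. Let $U$ be the uncovered set. Then
\[
\pi_e:=\PP(e\in\cM)=\lambda_e\PP(e\subset U)\le\lambda_e(1-\pi_e).
\]
So $\pi_e\le\lambda_e$ and $1-\pi_e\ge1/(1+\Lambda)$. Similarly, $\PP(f\in\cM\mid e\in\cM)=\lambda_f\PP(f\subset U\mid e\in\cM)$ for $f\ne e$.

Conditioning on $e\in\cM$ deletes two vertices. By Lemma~\ref{lem:coupling}, there is a coupling under which this changes $U$ in at most two vertices. The edges outside $S$ at those vertices have total weight at most $2\Lambda$. Hence
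\[
\sum_{f\ne e}\big|\PP(f\in\cM\mid e\in\cM)-\pi_f\big|\le2\Lambda .
\]
For $f\ne e$ we have $\Cov(X_e,X_f)=(1-p_e)(1-p_f)\,\pi_e\,(\PP(f\in\cM\mid e\in\cM)-\pi_f)$. Also $\Var X_e\ge\pi_e(1-\pi_e)(1-p_e)$. Therefore
\[
\sum_{f\ne e}|\Cov(X_e,X_f)|\le2\Lambda(1+\Lambda)\Var X_e .
\]
Functions of a bit are affine, and $2|c_ec_f|\le c_e^2+c_f^2$. So \eqref{eq:SI} holds with $\eta=1+2\Lambda(1+\Lambda)$.

For \eqref{eq:ratio}, let $\pi^0_e$ be the prior probability that $e\in\cM$. Deleting a vertex decreases the prior partition function by a factor of at most $1+\Lambda$, so $\pi_e^0\ge\lambda_e/(1+\Lambda)^2$. We have $Q_e(1)\ge\max(p_e,\pi^0_e)$ and $Q_e(0)=(1-p_e)(1-\pi_e^0)$. Thus
\[
\cP(X_e=1\mid y)\le p_e+\lambda_e\le\big(1+(1+\Lambda)^2\big)Q_e(1),\qquad\cP(X_e=0\mid y)\le1-p_e\le(1+\Lambda)Q_e(0).
\]

(ii) The basis generating polynomial of every matroid is log-concave on the positive orthant \cite{AOV18}. Equivalently, for all positive weights, $\Cov(Z)\preceq\operatorname{diag}(\pi_i)$, where $\pi_i=\EE Z_i$. The dual matroid gives $\Cov(Z)\preceq\operatorname{diag}(1-\pi_i)$. Write $c_i=(1-\pi_i)c_i+\pi_ic_i$ and apply one bound to each part:
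\[
\Var\Big(\sum_ic_iZ_i\Big)\le2\sum_ic_i^2\big((1-\pi_i)^2\pi_i+\pi_i^2(1-\pi_i)\big)=2\sum_ic_i^2\Var Z_i .
\]
The posterior of $Z$ given $y$ is a limit of such weighted measures, so it satisfies the same inequality. Put $g_i(Z_i)=\EE[f_i(X_i)\mid Z_i]$. Conditionally on $y$, with sums over $i\notin S$,
\[
\Var\Big(\sum_if_i(X_i)\Big)=\sum_i\EE\Var(f_i(X_i)\mid Z_i)+\Var\Big(\sum_ig_i(Z_i)\Big)\le2\sum_i\Var f_i(X_i).
\]
This is \eqref{eq:SI} with $\eta=2$, and \eqref{eq:ratio} always holds with $\eta=1/q$.
\end{proof}

\end{document}
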